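# Beating the Invariant Oracle in Every Environment: Exact Thresholds and the Price of Robustness under Independent Noise Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse invariant risk minimization tries to reproduce an oracle that discards every spurious feature. We determine when a single predictor can beat this oracle in every environment, if environments rescale independent noise on the $d$ spurious features. Our results concern population squared loss and use no data from the test environment.

In the linear model with Gaussian label noise and fixed known loadings, we reduce prediction to estimating a normal mean. With $d\ge3$ equally weighted features and Gaussian feature noise, one predictor obtains, in every environment, a fraction $1-2/d$ of the improvement of the best oracle–ERM interpolation tuned on that environment. This fraction is optimal. For arbitrary sign-symmetric noise the optimal fraction is $(1-2/d)^2$.

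For any fixed nonlinear sub-Gaussian mechanism with Gaussian feature noise and a label with four moments, the oracle can be beaten if and only if a covering number of its mixed moments exceeds two. In the linear Gaussian model with a nonzero oracle, the phenomenon survives reversal of the spurious correlations. If $d_+$ loadings keep their signs and $d_\pm$ may reverse, all bounded and bounded away from zero, the exact condition is $2d_++d_\pm\ge5$.

## 1 INTRODUCTION

Invariant risk minimization (IRM) seeks a predictor whose relation to the label is the same across environments (Arjovsky et al., 2020). Zhou et al. (2022) and Du and Banerjee (2025) study sparse IRM in a model where each spurious feature is a multiple of the label plus noise, and the environment sets the noise scales. The latter paper, our starting point, asks how cheaply the invariant features can be selected. Its reference for success is the *oracle*, which uses only those features.

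The case for this target is that it is minimax (Rojas-Carulla et al., 2018; Christiansen et al., 2022). In the model above, any linear predictor that puts weight on a spurious feature has unbounded worst-case risk. The oracle's loss of accuracy relative to empirical risk minimization (ERM) therefore looks like an unavoidable cost of robustness.

But minimaxity concerns only the worst environment. We ask whether some predictor is better than the oracle in *all* environments, and by how much. Our contributions are as follows.

1. **The exact price of robustness.** In the linear model with Gaussian label noise, every sign-equivariant estimator of a normal mean yields a predictor (Theorem 1). The oracle corresponds to the maximum likelihood estimator, so Stein's phenomenon applies. With equal weights, we find the exact fraction of the gain from spurious features that one predictor can keep in all environments (Theorem 2). It tends to one as $d$ grows.
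2. **A complete criterion.** For any fixed mechanism meeting mild tail conditions, with Gaussian feature noise, a linear program decides whether the oracle can be beaten (Theorem 3).
3. **Changing correlations and causal graphs.** In linear Gaussian models we find the exact thresholds when loadings can change or reverse (Theorem 4), and when the shifting noise sources may be hidden (Theorem 5). In a fully observed graph where every covariate's noise can be rescaled, the causal predictor can be beaten exactly when the label has at least three children.

The results also show where the oracle is the right target. In the linear Gaussian model it cannot be beaten if all loadings may vanish, or if one shifting noise source can imitate the label.

## 2 RELATED WORK

**Invariance and prediction.** Anchor regression trades invariance for accuracy under bounded shifts (Rothenhäusler et al., 2021). Kühne et al. (2026) give conditions under which the stable blanket, a larger invariant set, is never worse than the causal parents. Our oracle already uses every unshifted feature, and our improvements use features that are not invariant. Eastwood et al. (2023) and Zuo and Wang (2026) exploit spurious features with the help of unlabeled test data. Our predictors see only the point to be predicted. Nastl and Hardt (2024) report that predictors using all features often beat causal ones empirically.

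**Admissibility.** The normal-mean estimators that we use are due to James and Stein (1961), Bock (1975) and Stein (1981). The closest classical work estimates one coordinate with unknown *location* nuisance parameters. There, inadmissibility can begin in dimension four (Portnoy, 1975; Berger, 1976). That effect is absent in our linear Gaussian model (Remark 4), and our nuisance parameters are *scales*. The role of moment structure, and the test-function method for lower bounds, go back to Brown (1971, 1979) and Berger (1976). Johnstone (1988) found a dimension-five threshold for loss estimation, analogous to the reversible case of Theorem 4.

**Common means.** Graybill and Deal (1959) and Brown and Cohen (1974) improve an estimator of a common mean using variances estimated from replicates. George (1991) needs no replicates, but his mean has at least three coordinates. Here the label is a scalar, and each unknown variance comes with one observation.

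## 3 PROBLEM SETTING

Let $z$ collect the features that environments do not change, both invariant and random. Let $x_s\in\mathbb R^d$ be the spurious features. The oracle is $f^*(z)=\mathbb E[y\mid z]$, with residual $\epsilon=y-f^*(z)$.

A predictor is any measurable $f(z,x_s)$. Its risk in environment $e$ is $\mathcal R^e(f)=\mathbb E^e(y-f)^2$. For $f=f^*+\delta$, its *gain* is
$$
G^e(f):=\mathcal R^e(f^*)-\mathcal R^e(f)=2\,\mathbb E^e[\epsilon\delta]-\mathbb E^e[\delta^2]. \tag{1}
$$
The oracle is *inadmissible* if some $f$ has $G^e(f)\ge0$ for all $e$, with strict inequality for one. We say $f$ *strictly dominates* the oracle if $G^e(f)>0$ for all $e$.

**Linear model.** Here
$$
y=f^*(z)+\epsilon,\qquad x_s=y\,\zeta+N, \tag{2}
$$
where $z$, $\epsilon\sim\mathcal N(0,\sigma^2)$ and $N$ are independent and $\sigma>0$. An environment specifies the law of $N$. We consider two classes:

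- $\mathcal E_{\rm G}$: $N=\alpha\odot g$, with $g\sim\mathcal N(0,I_d)$ and arbitrary $\alpha\in(0,\infty)^d$.
- $\mathcal E_{\rm sym}$: all laws with finite second moments that are unchanged by flipping the sign of any coordinate.

With $f^*$ linear, $\mathcal E_{\rm G}$ is the Gaussian-noise case of the model of Du and Banerjee (2025).

**General model.** Here $(z,y,\theta)$ has an arbitrary fixed joint law, with $\theta\in\mathbb R^d$, and
$$
x_s=\theta+\alpha\odot g,\qquad \alpha\in(0,\infty)^d, \tag{3}
$$
with $g$ independent of $(z,y,\theta)$. The vector $\theta$ may depend nonlinearly on $y$, $z$ and hidden variables.

**Notation.** The Euclidean norm is $\|\cdot\|$. For a nonnegative vector $\lambda$, write $|\lambda|=\sum_j\lambda_j$. For $\gamma\in\mathbb N^d$, write $\theta^\gamma=\prod_j\theta_j^{\gamma_j}$ and $\gamma!=\prod_j\gamma_j!$. The constants $c,C>0$ never depend on the environment.

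## 4 THEORETICAL RESULTS

### 4.1 A REDUCTION TO NORMAL MEANS

Consider model (2) with all $\zeta_j\ne0$. Fix weights $w_j>0$ with $\sum_jw_j=1$, and put
$$
v_j=\frac{w_j}{\sigma}\Big(\frac{x_{s,j}}{\zeta_j}-f^*(z)\Big)=\frac{w_j\epsilon}{\sigma}+\nu_j,\qquad \nu_j:=\frac{w_jN_j}{\sigma\zeta_j}.
$$
The idea is to treat the feature noise $\nu$ as an unknown mean, and the label noise as observation error. A little auxiliary noise makes that error independent across coordinates.

> **Algorithm 1** Prediction by shrinkage
>
> **Input:** $f^*,\zeta,\sigma,w$, an estimator $\hat\nu:\mathbb R^d\to\mathbb R^d$, and one test point.
> 1. Compute $v$.
> 2. Draw $\xi\sim\mathcal N(0,\operatorname{diag}(w)-ww^\top)$ and set $X=v+\xi$.
> 3. Return $f^*(z)+\sigma\sum_j\big(X_j-\hat\nu_j(X)\big)$.

Let $f_{\hat\nu}$ be the output averaged over $\xi$. Call $\hat\nu$ *sign-equivariant* if flipping the sign of one input coordinate flips that output coordinate and leaves the others unchanged.

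**Theorem 1** (Reduction). *In every $e\in\mathcal E_{\rm sym}$, we have $X\mid\nu\sim\mathcal N(\nu,\operatorname{diag}(w))$. If $\hat\nu$ is sign-equivariant and has finite risk, then*
$$
\mathcal R^e(f_{\hat\nu})\le\sigma^2\,\mathbb E^e\|\hat\nu(X)-\nu\|^2 .
$$
*A single draw of $\xi$ attains the right side exactly.*

The choice $\hat\nu(X)=X$ returns the oracle. To measure improvements on it, consider the predictors $f_t=f^*+t\sigma\sum_jv_j$ for $t\in\mathbb R$. Their risks are $\sigma^2[(1-t)^2+t^2V^e]$, where $V^e=\mathbb E^e\|\nu\|^2$. Tuning $t$ on the test environment therefore gains
$$
\Delta^e:=\max_tG^e(f_t)=\frac{\sigma^2}{1+V^e}.
$$
Suppose $w_j\propto\zeta_j^2/\bar\alpha_j^2$, where $\bar\alpha_j^2$ is the noise variance in the pooled training data. Then the line $\{f_t\}$ passes through the oracle and through ERM, meaning population least squares on $(f^*(z),x_s)$. In every Gaussian environment with $\alpha\propto\bar\alpha$, the number $\Delta^e$ is the gain of the Bayes predictor.

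**Theorem 2** (Price of robustness).

*(a) If $\eta:=\max_jw_j<1/2$, the estimator $\hat\nu(X)=\big(1-(1-2\eta)/\|X\|^2\big)X$ satisfies*
$$
G^e(f_{\hat\nu})\ge(1-2\eta)^2\Delta^e\qquad\text{for all }e\in\mathcal E_{\rm sym}.
$$

*(b) If $w_j=1/d$ for all $j$, then*
$$
\max_f\inf_{e\in\mathcal E_{\rm G}}\frac{G^e(f)}{\Delta^e}=\Big(1-\frac2d\Big)_+,\qquad
\max_f\inf_{e\in\mathcal E_{\rm sym}}\frac{G^e(f)}{\Delta^e}=\Big(1-\frac2d\Big)_+^2 .
$$
*For $d\ge3$, the predictor in (a) attains both maxima.*

*(c) Let $w_j=1/d$, and let $k\ge0$ be an integer with $d':=d-k\ge3$. There is one predictor that strictly dominates the oracle on $\mathcal E_{\rm sym}$ and has the following property for every $V_0\ge0$. If $e\in\mathcal E_{\rm G}$ has at least $d'$ coordinates with $\mathbb E^e\nu_j^2\le V_0/d$, then its gain is at least*
$$
\frac{(d'-2)^2}{d\,\big(d'+2k(1+\log d')\big)}\cdot\frac{\sigma^2}{1+V_0}.
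$$

**Remark 1.** The quantity $\Delta^e$ becomes small if even one feature becomes very noisy. Part (c) removes this weakness. Any $k=o(d/\log d)$ unknown features may have arbitrary noise, and the first factor still tends to one. The guarantees in (a) and (c) hold conditionally on $z$, so they also survive any change in the law of $z$.

### 4.2 AN EXACT CRITERION FOR NONLINEAR FEATURES

In model (3), define
$$
m_\gamma(z)=\mathbb E[\epsilon\,\theta^\gamma\mid z],\qquad \Gamma=\{\gamma\in\mathbb N^d:\ m_\gamma(z)\text{ is not almost surely }0\}.
$$
The *effective number of spurious features* is
$$
\kappa:=\min\big\{|\lambda|:\ \lambda\in[0,\infty)^d,\ \langle\gamma,\lambda\rangle\ge1\text{ for all }\gamma\in\Gamma\big\}. \tag{4}
$$
By Dickson's lemma, $\Gamma$ has finitely many coordinatewise minimal elements, so (4) is a finite linear program. Since $0\notin\Gamma$, we have $\kappa\le d$. In algebraic geometry, $\kappa$ is the log canonical threshold of the monomial ideal generated by $\Gamma$ (Howald, 2001). We do not use that theory.

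**Theorem 3** (Admissibility criterion). *In model (3), assume that $\mathbb Ey^4<\infty$ and that $\theta$ is sub-Gaussian. Then the oracle is minimax, and exactly one of the following holds.*

*(a) $\kappa>2$, and some predictor $f$ satisfies $G^\alpha(f)\ge c\prod_j(1+\alpha_j)^{-2/\kappa}$ for all $\alpha$.*

*(b) $\kappa\le2$, and every predictor with $G^\alpha(f)\ge0$ for all $\alpha$ equals $f^*$ almost surely.*

The predictor in (a) is explicit. It adds to the oracle a weighted sum of Gaussian-kernel smoothings of the residual, with a separate dyadic bandwidth in each coordinate.

**Remark 2.** Part (a) extends to binary classification with cross-entropy when $0<f^*<1$. Adding $\delta$ to the oracle's logit lowers that risk by at least $\mathbb E[\epsilon\delta]-\mathbb E[\delta^2]/8$. This is positive whenever (1) is.

### 4.3 CORRELATIONS THAT CHANGE OR REVERSE

Return to model (2) with $N=\alpha\odot g$. Now the environment also chooses each $\zeta_j$ from a nonempty compact set $Z_j\subset\mathbb R$. Call feature $j$ *sign-stable* if $Z_j\subset(0,\infty)$ or $Z_j\subset(-\infty,0)$. Call it *reversible* if $Z_j$ contains both signs but not zero. Let $d_+$ and $d_\pm$ count the two kinds.

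**Theorem 4** (Reversal). *Assume that $f^*(z)$ is sub-Gaussian and not almost surely zero. If $2d_++d_\pm\ge5$, some predictor strictly dominates the oracle over all $(\zeta,\alpha)$. Otherwise the oracle is admissible.*

**Remark 3.** Five features suffice even when every correlation can flip and every variance is arbitrary. Whatever the signs, small spurious features are evidence that $|y|$ is small. We claim strict improvement here, but not a gain as large as in Theorem 2.

### 4.4 LINEAR CAUSAL MODELS

Finally, let the shifting noise enter along arbitrary nonzero vectors $b_1,\dots,b_J$:
$$
x=x_0+\sum_{j=1}^J\alpha_jg_jb_j,\qquad y=\beta^\top x+\epsilon,\qquad\alpha\in(0,\infty)^J .
$$
Here $(x_0,\epsilon)$ is a fixed centered Gaussian vector independent of $g$. A source $g_j$ may be hidden, and may affect the causes of $y$. The invariant predictor $\beta^\top x$ plays the role of the oracle. Put $\zeta=\mathbb E[\epsilon x_0]$.

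**Theorem 5** (Linear causal models). *If $\zeta$ lies in the span of one or two of the $b_j$, then $\beta^\top x$ is admissible. Otherwise it is strictly dominated by*
$$
\beta^\top x+c\,\frac{\langle\zeta,x\rangle}{1+\|x\|^2}
$$
*for all sufficiently small $c>0$.*

Consider a fully observed acyclic linear Gaussian model in which each covariate's noise can be rescaled. The $b_j$ are the total effects of those noises on $x$. They form a triangular basis, and $\zeta$ has nonzero coefficients exactly on the children of $y$. Thus **the causal predictor is admissible if and only if $y$ has at most two children.**

**Remark 4.** One source with $b_1=\zeta$ restores admissibility. Gaussian noise is a mixture of mean shifts, so allowing arbitrary mean shifts restores it too.

## 5 EXAMPLES

**Size of the gain.** Table 1 evaluates the formulas of Section 4.1. It uses $d=100$ equally informative features, Gaussian noise, $\sigma^2=1$, and training noise level $V=0.25$.

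Table 1: Population risks, computed from the formulas.

| Test noise level $V^e$ | 0.25 | 1 | 4 | 100 |
|---|---|---|---|---|
| Oracle | 1 | 1 | 1 | 1 |
| ERM | 0.2 | 0.68 | 2.6 | 64.04 |
| Best $f_t$, tuned on the test environment | 0.2 | 0.5 | 0.8 | 0.9901 |
| **Algorithm 1 (upper bound)** | **0.216** | **0.51** | **0.804** | **0.9903** |

**Linear features.** If $\theta=y\zeta$ and $\epsilon$ has positive variance, then $\kappa=\|\zeta\|_0$. The threshold is therefore three for any sub-Gaussian label.

**Interactions.** Let $y$ be a uniform sign, and let $\theta\mid y\sim\mathcal N(0,I+\rho yA)$. Here $A$ is the adjacency matrix of a graph, $\rho>0$ is small, and there is no $z$. By Wick's formula, the minimal elements of $\Gamma$ are the edges. So $\kappa$ is the fractional vertex cover number. The oracle is admissible for every star and for $K_4$, but not for the five-cycle.

## 6 CONCLUSIONS

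Under independent noise shifts, selecting invariant features is a useful first step, but discarding the others is often inadmissible. We gave the exact boundary for general fixed mechanisms with Gaussian feature noise. In the linear model with equal weights, we also found the exact cost of robustness, which is a $2/d$ share of the available gain for Gaussian noise and $d\ge3$.

Our predictors use population quantities, including the oracle itself. We have not proved finite-sample versions. The results also do not say that the oracle can be beaten on benchmarks where a spurious feature can become pure noise.

## A PROOF OF THEOREMS 1 AND 2 (SIZE OF THE GAIN)

### A.1 THE REDUCTION

The vector $X-\nu=w\epsilon/\sigma+\xi$ is independent of $\nu$ and has law $\mathcal N(0,\operatorname{diag}(w))$. The sum $\sum_j\xi_j$ has variance zero, so $\epsilon=\sigma\sum_j(X_j-\nu_j)$. The prediction error of one run of Algorithm 1 is therefore
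$$
\sigma\sum_j\big(\hat\nu_j(X)-\nu_j\big).
$$
Flipping coordinate $i$ of both $\nu$ and $X$ preserves their joint law. It negates the $i$th summand and fixes the others. Hence the summands are orthogonal in $L^2$, and the risk is $\sigma^2\mathbb E\|\hat\nu-\nu\|^2$. By Jensen's inequality, averaging over $\xi$ cannot increase it. This proves Theorem 1. $\square$

### A.2 ACHIEVABILITY

We use Stein's identity (Stein, 1981). If $X\sim\mathcal N(\nu,\operatorname{diag}(w))$ and $U$ is weakly differentiable, with $\mathbb E\|U\|^2$ and $\mathbb E|\partial_jU_j|$ finite, then
$$
\mathbb E\|X-U(X)-\nu\|^2=1-\mathbb E\Big[2\sum_jw_j\partial_jU_j-\|U\|^2\Big]. \tag{5}
$$

**Part (a).** The condition $\eta<1/2$ forces $d\ge3$, so (5) applies to $U=(1-2\eta)X/\|X\|^2$. We have
$$
\sum_jw_j\,\partial_j\frac{X_j}{\|X\|^2}=\frac1{\|X\|^2}-\frac{2\sum_jw_jX_j^2}{\|X\|^4}\ge\frac{1-2\eta}{\|X\|^2}.
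$$
Theorem 1 gives $G^e\ge\sigma^2(1-2\eta)^2\,\mathbb E\|X\|^{-2}$. Since $\mathbb E\|X\|^2=1+V^e$, Jensen's inequality finishes the proof.

**Attainment in (b).** For $d\le2$, use the oracle. For $d\ge3$, part (a) covers $\mathcal E_{\rm sym}$. In $\mathcal E_{\rm G}$, the $X_j$ are independent centered Gaussians whose variances sum to $1+V^e$. The quantity $\mathbb E\|X\|^{-2}$ is a symmetric convex function of those variances, so it is smallest when they are equal. Thus
$$
\mathbb E\|X\|^{-2}\ge\frac{d}{(d-2)(1+V^e)},
$$
which gives $G^e\ge(1-2/d)\Delta^e$.

**Part (c).** We use Stein's (1981) truncated estimator. Let $T$ be the $d'$th smallest of the $|X_j|$. Set $h_j=\operatorname{sgn}(X_j)\min(|X_j|,T)$ and $U=\frac{d'-2}{d}\,h/\|h\|^2$.

The field $U$ is sign-equivariant. It is locally Lipschitz outside a set of codimension $d'\ge3$, and its derivatives are $O(\|h\|^{-2})$, which is integrable. So (5) applies.

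Almost everywhere, $\partial_j(h_j/\|h\|^2)$ takes the following values:

- $\|h\|^{-2}-2X_j^2\|h\|^{-4}$ if $|X_j|<T$;
- $\|h\|^{-2}-2(k+1)T^2\|h\|^{-4}$ if $|X_j|=T$;
- $0$ if $|X_j|>T$.

These sum to $(d'-2)/\|h\|^2$. Hence
$$
G^e\ge\sigma^2\Big(\frac{d'-2}{d}\Big)^2\mathbb E\|h\|^{-2}>0 .
$$
For any set $S$ of $d'$ coordinates, $\|h\|^2\le\sum_{j\in S}X_j^2+k\max_{j\in S}X_j^2$. Choose $S$ among the coordinates with $\mathbb E\nu_j^2\le V_0/d$. Each such $X_j$ is Gaussian with variance at most $(1+V_0)/d$. The bound $\Pr(g_j^2>t)\le e^{-t/2}$ gives $\mathbb E\max_{j\in S}g_j^2\le2(1+\log d')$. Therefore
$$
\mathbb E\|h\|^2\le\frac{1+V_0}{d}\big(d'+2k(1+\log d')\big),
$$
and Jensen's inequality proves (c).

### A.3 OPTIMALITY

Normalize $\sigma=1$. Observing $(z,x_s)$ is equivalent to observing $z$ and $u=\epsilon\mathbf 1+a$, where $a_j=N_j/\zeta_j$. In this notation $\Delta^e=d^2/(d^2+\mathbb E\|a\|^2)$.

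Suppose $G^e(f^*+\delta)\ge\varrho\,\Delta^e$ for all $e$ in the class, with $\varrho>0$. Since $z$ is independent of $(\epsilon,a)$, averaging $\delta$ over $z$ can only increase its gain. So assume $\delta=\delta(u)$. A nonnegative gain implies $\mathbb E^e\delta^2\le4$, which justifies the integrations below.

For $d\le2$, Theorem 3(b) applied to the label $\epsilon$ gives $\delta=0$, a contradiction. Let $d\ge3$.

Let $\psi\ge0$ be an integrable radial function on $\mathbb R^d$ that is smooth with bounded gradient. Gaussian integration by parts gives
$$
\mathbb E_\epsilon[\epsilon\,\psi(u-\epsilon\mathbf 1)]=-\mathbb E_\epsilon\langle\mathbf 1,\nabla\psi(u-\epsilon\mathbf 1)\rangle .
$$
Maximizing over $\delta(u)$ pointwise and applying Cauchy–Schwarz yields
$$
\int\psi(a)\,\mathbb E_\epsilon\big[2\epsilon\,\delta(a+\epsilon\mathbf 1)-\delta(a+\epsilon\mathbf 1)^2\big]da\le\int\frac{\langle\mathbf 1,\nabla\psi\rangle^2}{\psi}=\int\frac{\|\nabla\psi\|^2}{\psi}. \tag{6}
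$$
The last equality holds because $\psi$ is radial.

Fix a smooth nonzero $\chi$ supported in $[1,2]$, and let $\omega(t)=\chi(t/L)^2$. Then $\int\omega\asymp L$, $\int\omega'=0$ and $\int\omega'^2/\omega=O(1/L)$.

**Symmetric noise.** Take $\psi(a)=\|a\|^{2-d}\omega(\log\|a\|)$. Fixed magnitudes $|a_j|$ with independent uniform signs form an environment. So the left side of (6) is at least $\varrho\int\psi(a)\,d^2/(d^2+\|a\|^2)\,da$. In polar coordinates, (6) becomes
$$
(\varrho d^2+o(1))\int\omega\le(d-2)^2\int\omega+O(1/L).
$$
Letting $L\to\infty$ gives $\varrho\le(1-2/d)^2$.

**Gaussian noise.** Let $\varphi_s$ be the $\mathcal N(0,sI)$ density, and take $\psi=\int\varphi_s\,\omega(\log s)\,ds$. The environment with density $\varphi_s$ has $\Delta^e=d/(d+s)$. So the left side of (6) is at least $(\varrho d+o(1))\int\omega$.

We have $\nabla\varphi_s=-a\varphi_s/s$ and $\partial_s(s\varphi_s)=\varphi_s\big(1-\frac d2+\frac{\|a\|^2}{2s}\big)$. Integrating by parts in $s$ gives
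$$
\nabla\psi(a)=-\frac{a}{\|a\|^2}\int\big((d-2)\omega-2\omega'\big)(\log s)\,\varphi_s(a)\,ds .
$$
Apply Cauchy–Schwarz and use $\int\|a\|^{-2}\varphi_s\,da=1/((d-2)s)$. The right side of (6) is then at most
$$
\frac1{d-2}\int\frac{((d-2)\omega-2\omega')^2}{\omega}=(d-2)\int\omega+O(1/L).
$$
Hence $\varrho\le1-2/d$. This completes Theorem 2. $\square$

## B PROOF OF THEOREM 3 (ADMISSIBILITY CRITERION)

### B.1 DEFINITIONS AND SETUP

Subtract $\mathbb E[\theta\mid z]$ from both $\theta$ and $x_s$. This preserves the class of predictors and the tail assumptions. Each new $m_\gamma$ is a combination of old moments $m_{\gamma'}$ with $\gamma'\le\gamma$, and conversely. So the minimal elements of $\Gamma$, and hence $\kappa$, are unchanged. We may therefore assume $\mathbb E[\theta\mid z]=0$.

Let $(\epsilon',\theta')$ be a conditionally independent copy of $(\epsilon,\theta)$ given $z$. For $R\ge1$, set
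$$
W(z)=\exp\Big(\frac{\mathbb E[\|\theta\|^2\mid z]}{2R^2}\Big),\qquad
B=\mathbb E\Big[W(z)\sum_\gamma\frac{(4/R^2)^{|\gamma|}\,m_\gamma(z)^2}{\gamma!}\Big].
$$
The inner sum equals $\mathbb E[\epsilon\epsilon'e^{4\langle\theta,\theta'\rangle/R^2}\mid z]$, which is at most $\mathbb E[\epsilon^2e^{4\|\theta\|^2/R^2}\mid z]$. By the Jensen and Hölder inequalities, $B<\infty$ for all large $R$. Fix such an $R$.

For $\rho\in[1,\infty)^d$, let $M(\rho)=\sup_{\gamma\in\Gamma}\rho^{-\gamma}$, with $M=0$ if $\Gamma$ is empty.

Let $\varphi_\alpha$ be the density of $\alpha\odot g$. Define
$$
p_\alpha(x\mid z)=\mathbb E[\varphi_\alpha(x-\theta)\mid z],\qquad q_\alpha(x\mid z)=\mathbb E[\epsilon\,\varphi_\alpha(x-\theta)\mid z].
$$
Then $\mathbb E^\alpha[\epsilon\mid z,x_s]=q_\alpha/p_\alpha$.

**Lemma 6** (Bayes gain). *If $\alpha=R\rho$ with $\rho\in[1,\infty)^d$, then $\mathbb E_z\int q_\alpha^2/p_\alpha\,dx\le B\,M(\rho)^2$.*

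*Proof.* Jensen's inequality and centering give $p_\alpha(x\mid z)\ge\varphi_\alpha(x)/W(z)$. Also,
$$
\int\frac{q_\alpha^2}{\varphi_\alpha}\,dx=\mathbb E\Big[\epsilon\epsilon'\exp\Big(\sum_j\frac{\theta_j\theta_j'}{\alpha_j^2}\Big)\Bigm| z\Big]=\sum_\gamma\frac{m_\gamma(z)^2}{\gamma!\,\alpha^{2\gamma}} .
$$
Bound $\rho^{-2\gamma}$ by $M(\rho)^2$ and take expectations. $\square$

With $\rho=t\mathbf 1$ and $t\to\infty$, the Bayes gain tends to zero. Hence the oracle is minimax.

### B.2 ADMISSIBILITY WHEN $\kappa\le2$

Choose $\lambda$ feasible in (4), and increase it until $|\lambda|=2$. For $t\ge1$, put $\alpha_j=Rt^{\lambda_j}$. Then $M(\alpha/R)\le1/t$. Write $P_t=t^2p_\alpha$ and $Q_t=t^2q_\alpha$. Lemma 6 becomes
$$
\mathbb E_z\int Q_t^2/P_t\,dx\le B. \tag{7}
$$
Observe that
$$
t^2\varphi_\alpha(x-\theta)=(2\pi R^2)^{-d/2}\exp\Big(-\sum_j\frac{(x_j-\theta_j)^2}{2R^2t^{2\lambda_j}}\Big).
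$$
So $P_t$ increases to a strictly positive limit $P_\infty$. Likewise $Q_t\to Q_\infty$ pointwise, with $|Q_t|\le C\,\mathbb E[|\epsilon|\mid z]$.

Neither limit depends on the coordinates $x_j$ with $\lambda_j>0$, and there is at least one such coordinate. Fatou's lemma and (7) make $Q_\infty^2/P_\infty$ integrable. Hence $Q_\infty=0$ almost everywhere.

Now suppose $f^*+\delta$ has nonnegative gain for every $\alpha$. By (1),
$$
\mathbb E_z\int\delta^2P_t\le2\,\mathbb E_z\int\delta\,Q_t . \tag{8}
$$
By Cauchy–Schwarz and (7), the left side is at most $4B$. Monotone convergence gives $\mathbb E_z\int\delta^2P_\infty\le4B$.

Split the right side of (8) using the set $A_L=\{\|x\|\le L,\ |\delta|\le L\}$.

- On $A_L$, the integral tends to zero as $t\to\infty$, by dominated convergence.
- Off $A_L$, its absolute value is at most $\big(B\,\mathbb E_z\int_{A_L^c}\delta^2P_\infty\big)^{1/2}$, uniformly in $t$. This tends to zero as $L\to\infty$.

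So the right side of (8) tends to zero. It follows that $\mathbb E_z\int\delta^2P_\infty=0$, and $\delta=0$ almost everywhere. This proves (b).

### B.3 SUMMING OVER SCALES

For $\ell\in\mathbb N^d$, put $r_\ell=(R2^{\ell_j})_j$. Given $\alpha$, let $n=n(\alpha)$ be the least vector in $\mathbb N^d$ with $r_n\ge\alpha$.

**Lemma 7** (Multiscale correction). *Let $0<\tau<1/2$. Suppose functions $H_\ell$ satisfy the following in every environment:*

1. $\mathbb E H_\ell^2\le C\prod_j\min(1,r_{\ell,j}/\alpha_j)$ *for all $\ell$;*
2. $\mathbb E[\epsilon H_\ell]\ge0$ *for all $\ell$;*
3. $\mathbb E[\epsilon H_n]\ge c\,2^{-\tau|n|}$.

*Then a fixed small multiple of $\delta=\sum_\ell2^{-\tau|\ell|}H_\ell$ has gain at least $c'\prod_j(1+\alpha_j)^{-2\tau}$ in every environment.*

*Proof.* For $\ell_j<n_j$ we have $r_{\ell,j}/\alpha_j<2^{\ell_j-n_j+1}$. Minkowski's inequality gives
$$
\|\delta\|_{L^2}\le C\prod_j\Big(\sum_{i<n_j}2^{-\tau i}\,2^{(i-n_j+1)/2}+\sum_{i\ge n_j}2^{-\tau i}\Big)\le C'2^{-\tau|n|},
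$$
where we used $0<\tau<1/2$. In particular, the series converges absolutely almost everywhere and in $L^2$.

Keeping only the term $\ell=n$ gives $\mathbb E[\epsilon\delta]\ge c\,2^{-2\tau|n|}$. Insert a small multiple of $\delta$ in (1), and use $2^{n_j}\le2(1+\alpha_j)$. $\square$

### B.4 DOMINATION WHEN $\kappa>2$

For a vector $r$ of bandwidths, define
$$
K_r(x)=\exp\Big(-\sum_j\frac{x_j^2}{2r_j^2}\Big),\qquad h_r(z,x)=\mathbb E[\epsilon\,K_r(x-\theta)\mid z],\qquad D(r)^2=\mathbb E[\epsilon\epsilon'K_r(\theta-\theta')].
$$
Thus $D(r)$ is the norm of a kernel mean embedding (Gretton et al., 2012).

Let $\Phi_z(\xi)=\mathbb E[\epsilon\,e^{i\langle\xi,\theta\rangle}\mid z]$, and let $\xi\sim\mathcal N(0,\operatorname{diag}(r^{-2}))$. Then
$$
h_r(z,x)=\mathbb E_\xi\big[e^{i\langle\xi,x\rangle}\overline{\Phi_z(\xi)}\big],\qquad D(r)^2=\mathbb E_z\mathbb E_\xi|\Phi_z(\xi)|^2 . \tag{9}
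$$

**Step 1: the size of $D$.** We claim that, after enlarging $R$ if needed,
$$
c\,M(\rho)\le D(R\rho)\le C\,M(\rho)\qquad\text{for all }\rho\in[1,\infty)^d. \tag{10}
$$
For the lower bound, expand the cross term of the kernel:
$$
D(r)^2=\sum_\gamma\frac{\mathbb E_z\big(\mathbb E[\epsilon\,\theta^\gamma K_r(\theta)\mid z]\big)^2}{\gamma!\,r^{2\gamma}} .
$$
As $\min_jr_j\to\infty$, each conditional expectation tends to $m_\gamma$ in $L^2$. Choose $R$ so that, whenever all $r_j\ge R$, its norm is at least $\|m_\gamma\|_{L^2}/2$ for each of the finitely many minimal $\gamma\in\Gamma$. The supremum defining $M$ is attained at a minimal element, so the lower bound follows.

For the upper bound, use $\Phi_z(\xi)=\sum_\gamma m_\gamma(z)(i\xi)^\gamma/\gamma!$ and $\mathbb E\xi^{2\gamma}\le2^{|\gamma|}\gamma!\,r^{-2\gamma}$. By (9), Minkowski's inequality and Cauchy–Schwarz,
$$
D(R\rho)\le M(\rho)\sum_\gamma\frac{\|m_\gamma\|_{L^2}(\sqrt2/R)^{|\gamma|}}{\sqrt{\gamma!}}\le M(\rho)\,(2^dB)^{1/2}.
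$$

**Step 2: the second moment.** Let $I=\{j:\alpha_j>r_j\}$. The density of $\xi_I$ is at most $\prod_{j\in I}r_j/\sqrt{2\pi}$. Apply Plancherel's identity to (9) in the coordinates of $I$, and Jensen's inequality in the others. For every fixed $z$ and $x_{I^c}$, this gives
$$
\int h_r(z,x)^2\,dx_I\le\Big(\prod_{j\in I}\sqrt{2\pi}\,r_j\Big)\,\mathbb E_\xi|\Phi_z(\xi)|^2 .
$$
The density of $(\alpha\odot g)_I$ is at most $\prod_{j\in I}(\sqrt{2\pi}\,\alpha_j)^{-1}$. Conditioning on $z$, $\theta$ and $g_{I^c}$, we obtain
$$
\mathbb E^\alpha h_r^2\le D(r)^2\prod_j\min(1,r_j/\alpha_j). \tag{11}
$$

**Step 3: correlation with the residual.** Put $s_j^2=r_j^2+\alpha_j^2$. Gaussian convolution gives $\mathbb E_gK_r(u+\alpha\odot g)=K_s(u)\prod_jr_j/s_j$. Therefore
$$
\mathbb E^\alpha[\epsilon\,h_r]=D(s)^2\prod_j\frac{r_j}{s_j}\ge0. \tag{12}
$$

**Step 4: conclusion.** Set $H_\ell=h_{r_\ell}/D(r_\ell)$ and $\tau=1/\kappa<1/2$. Equations (11) and (12) give conditions 1 and 2 of Lemma 7.

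For $r=r_n$, we have $r\le s\le\sqrt2\,r$. There are only finitely many minimal exponents, so $M(s/R)\ge c\,M(r/R)$. By (10) and (12),
$$
\mathbb E[\epsilon H_n]\ge c\,M(r_n/R)=c\,2^{-k},\qquad k:=\min_{\gamma\in\Gamma}\langle\gamma,n\rangle .
$$
If $k>0$, then $n/k$ is feasible in (4), so $k\le|n|/\kappa$. The same bound is trivial if $k=0$. This is condition 3, and Lemma 7 proves (a). $\square$

## C PROOF OF THEOREM 4 (REVERSAL)

**Admissibility.** Suppose $2d_++d_\pm\le4$. Draw the loadings independently of each other and of $(z,\epsilon)$, as follows:

- a sign-stable feature gets any fixed point of $Z_j$;
- a reversible feature gets a mean-zero law on two points of $Z_j$;
- every other feature has $0\in Z_j$, and gets $\zeta_j=0$.

Then $\theta=y\zeta$ is an instance of (3). A predictor with nonnegative gain for every $(\zeta,\alpha)$ has nonnegative gain in this mixture for every $\alpha$.

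Here $m_\gamma=\mathbb E[\zeta^\gamma]\,\mathbb E[\epsilon y^{|\gamma|}\mid z]$. This vanishes if $\gamma_j=1$ for a reversible feature, or if $\gamma_j>0$ for a feature of the third kind. Assign $\lambda_j=1,\frac12,0$ to the three kinds respectively. This is feasible in (4), so $\kappa\le d_++d_\pm/2\le2$. Theorem 3(b) now applies.

**Domination.** Suppose $\kappa_0:=d_++d_\pm/2>2$. Discard the features of the third kind. Flip signs so that the sign-stable loadings are positive, and call their index set $S_+$. All remaining $|\zeta_j|$ lie in a fixed interval $[a,b]\subset(0,\infty)$.

Write $\mu=f^*(z)$. Choose $L$ so that the event $\{1/L\le|\mu|\le L\}$ has positive probability. Off this event, use the oracle. On it, condition on $z$ and define
$$
H_\ell(x)=K_r(x)\Big(\sum_{j\in S_+}\frac{x_j}{r_j}-\operatorname{sgn}\mu\Big),\qquad r=r_\ell .
$$
Since $H_\ell^2\le CK_r$, Gaussian convolution gives condition 1 of Lemma 7.

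Put $s_j^2=r_j^2+\alpha_j^2$, and define
$$
A=\sum_{j\in S_+}\frac{\zeta_jr_j}{s_j^2},\qquad S=\sum_j\frac{\zeta_j^2}{s_j^2}.
$$
Integrating out $g$ gives
$$
\mathbb E[H_\ell\mid z,y]=\Big(\prod_j\frac{r_j}{s_j}\Big)e^{-Sy^2/2}\,(Ay-\operatorname{sgn}\mu).
$$
Given $z$, we have $y\sim\mathcal N(\mu,\sigma^2)$. Gaussian integration by parts yields
$$
\mathbb E[\epsilon H_\ell\mid z]=\sigma^2\Big(\prod_j\frac{r_j}{s_j}\Big)\,\mathbb E\Big[e^{-Sy^2/2}\big(A(1-Sy^2)+Sy\operatorname{sgn}\mu\big)\Bigm| z\Big].
$$
Note that $S\le db^2/R^2$. As $S\to0$, uniformly for $|\mu|\le L$,
$$
\mathbb E[e^{-Sy^2/2}(1-Sy^2)\mid z]\to1,\qquad \mathbb E[e^{-Sy^2/2}\,y\mid z]\to\mu .
$$
So for a sufficiently large fixed $R$,
$$
\mathbb E[\epsilon H_\ell\mid z]\ge\frac{\sigma^2}{2}\Big(\prod_j\frac{r_j}{s_j}\Big)\Big(A+\frac SL\Big)\ge0 .
$$
This is condition 2.

At $\ell=n$ we have $s\le\sqrt2\,r$, so the last bound is at least $c\,2^{-k}$. Here $k$ is the smallest of the numbers $n_j$ for sign-stable $j$ and $2n_j$ for reversible $j$. Since $|n|\ge k\kappa_0$, condition 3 holds with $\tau=1/\kappa_0$.

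All constants are uniform in $\zeta$ and in $z$ on the chosen event. Lemma 7 therefore gives a positive gain in every environment. $\square$

## D PROOF OF THEOREM 5 (LINEAR CAUSAL MODELS)

**Admissibility.** Suppose $\zeta\in V$, where $V$ is spanned by one or two linearly independent sources $b_j$. Fix all other scales at one.

Let $z$ be the projection of $x$ onto $V^\perp$. It is jointly Gaussian with $\epsilon$ and uncorrelated with it, so $\mathbb E[\epsilon\mid z]=0$. The coordinates of $x-z$ in the chosen basis of $V$ have the form (3), in dimension at most two.

Apply Theorem 3(b) with label $\epsilon$. It shows that a correction with nonnegative gain in every environment is zero almost surely in these environments. All environments give $x$ a centered Gaussian law with the same support, so they have the same null sets. The correction therefore vanishes in all of them.

**Domination.** Let $\Sigma$ be the covariance of $x$ in environment $\alpha$. Define
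$$
\delta(x)=\frac{\langle\zeta,x\rangle}{1+\|x\|^2},\qquad L(t)=\mathbb Ee^{-t\|x\|^2}=\det(I+2t\Sigma)^{-1/2}.
$$
Write $(1+\|x\|^2)^{-1}=\int_0^\infty e^{-t(1+\|x\|^2)}dt$. Gaussian integration by parts, and Cauchy–Schwarz for the second bound, give
$$
\mathbb E[\epsilon\delta]=\int_0^\infty e^{-t}L(t)\,\zeta^\top(I+2t\Sigma)^{-1}\zeta\,dt,\qquad
\mathbb E\delta^2\le\|\zeta\|^2\int_0^\infty e^{-t}L(t)\,dt. \tag{13}
$$

Choose a source with the largest scale. Then, if possible, choose a source with the largest scale among those not parallel to it. Let $V$ be their span. Let $a$ be the largest scale of a source outside $V$, with $a=0$ if there is none. Put $t_0=1/(1+a^2)$.

There are finitely many possible spaces $V$, and none contains $\zeta$. So there is a unit vector $v\perp V$ with $\langle v,\zeta\rangle\ge c$. It satisfies $v^\top\Sigma v\le C(1+a^2)$. For $t\le t_0$, Cauchy–Schwarz gives
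$$
\zeta^\top(I+2t\Sigma)^{-1}\zeta\ge\frac{\langle v,\zeta\rangle^2}{1+2t\,v^\top\Sigma v}\ge c'. \tag{14}
$$

We next show that
$$
\int_{t_0}^\infty e^{-t}L(t)\,dt\le C\,t_0L(t_0).
$$
If $a<1$, this holds because $L$ is decreasing and $t_0\ge1/2$. If $a\ge1$, three linearly independent sources have scale at least $a$. The third largest eigenvalue of $\Sigma$ is then at least $ca^2$. Hence $L(t)\le CL(t_0)(t_0/t)^{3/2}$ for $t\ge t_0$, and integration gives the claim.

Since $L$ is decreasing and $t_0\le1$, we also have $t_0L(t_0)\le3\int_0^{t_0}e^{-t}L(t)\,dt$. Combining these bounds with (13) and (14) gives $\mathbb E[\epsilon\delta]\ge c''\,\mathbb E\delta^2$ and $\mathbb E[\epsilon\delta]>0$, with $c''$ independent of $\alpha$. By (1), every sufficiently small positive multiple of $\delta$ has positive gain in every environment. $\square$
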